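# Order $\log^2 n$ Noise Features Are Necessary and Sufficient for Minimax Optimal Interpolating Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a random forest of fully grown, axis-aligned trees can interpolate noisy data and still be statistically optimal. The regression function is $\beta$-Hölder, $\beta\le1$, in $s$ known features, and the trees may also split on $q$ noise features. We consider all honest forests, whose splits may use the design but not the response errors. Up to constant factors, the best risk of an interpolating forest is
$$n^{-2\beta/(2\beta+s)}\exp\Big\{\Theta\Big(\frac{\log^2 n}{q+\log n}\Big)\Big\}.$$
The minimax rate is therefore attainable if and only if $q$ is at least of order $\log^2n$. We also show that a polynomial rate is attainable if and only if $q$ is at least of order $\log n$. One explicit forest gives all the upper bounds. The main lower bound allows the splitting rule to know the regression function, and it also covers bootstrapped and subsampled trees. Its proof shows that the cuts of any recursive partition leave a statistical trace on the pair formed by a test point and the sample point in its leaf.

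## 1 Introduction

Random forests (Breiman, 2001) are often run with trees that are grown until each leaf holds a single observation. Without resampling, such a forest reproduces every training response, noise included. Wyner et al. (2017) argued that this is harmless, because averaging over diverse trees confines the effect of each noisy response to a small region. For kernel smoothers the corresponding claim is a theorem: singular kernels interpolate and attain minimax rates (Belkin et al., 2019).

For forests, the available theory is much less favorable. In fixed dimension $d$, fully grown forests with response-independent splits cannot converge faster than $(\log n)^{-(d-1)}$ (Lin and Jeon, 2006). The known consistency results for interpolating forests have logarithmic rates (Arnould et al., 2023). Experiments, on the other hand, show that appending pure noise features can improve an ensemble of deep trees (Mentch and Zhou, 2022). These findings leave open whether an interpolating axis-aligned forest can be minimax optimal, and how many noise features this would take.

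This paper answers both questions for honest forests. The response depends on $s$ features through a $\beta$-Hölder function, so the minimax rate is $n^{-\alpha}$ with $\alpha=2\beta/(2\beta+s)$. There are $q$ further features, and $d=s+q$. Our findings on the best interpolating forest are as follows.

i) For $d\le\log n$, its risk is $\{\Theta(d)/\log n\}^{d-1}$, up to constant factors.

ii) It has a polynomial rate if and only if $q\gtrsim\log n$.

iii) It has the minimax exponent if and only if $q/\log n\to\infty$.

iv) It has the minimax rate if and only if $q\gtrsim\log^2n$.

The last threshold comes from a birthday effect. After resolving the signal, a tree needs order $\log n$ more splits to isolate an observation. Two trees that spread these splits over $q$ features share about $\log^2n/q$ of them, and each shared split doubles their covariance. Section 3 turns this into an upper bound. Section 4 contains the main contribution: no honest rule avoids this cost, however unbalanced or design-dependent its splits are.

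### 1.1 Related literature

The relevant work falls into two groups. The first concerns deep trees. Lin and Jeon (2006) and Biau and Devroye (2010) bound the variance from below by counting potential nearest neighbors, the sample points that span an empty box with the test point. Under a uniform design with $d\ge\log n$, almost every sample point is such a neighbor, so this count cannot detect iii) or iv). Tang et al. (2018) give conditions under which deep forests are inconsistent.

The closest work is Arnould et al. (2023). They prove consistency of the interpolating median forest, with a variance bound of order $(\log n)^{-(d-1)/2}$. They remark that their proof can be modified to match the exponent of Lin and Jeon, and they show that high dimension helps to control the variance. We therefore do not claim the fixed-$d$ order in i) as new. What we need from i) is its uniformity in $d$.

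The second group concerns noise features. In linear regression, many spare directions regularize the minimum-norm interpolator (Bartlett et al., 2020; Kobak et al., 2020). For forests, Mei et al. (2024) express the variance of population CART ensembles through the number of splits shared by two independent trees, and observe that noise features lower this number. Their expansions concern leaves with a diverging number of observations. Our upper bound uses their shared-split functional, which is related to the cell intersection calculations of Biau (2012) and Klusowski (2021). A recent preprint (arXiv:2612.13104) shows that noise features reduce the effective number of leaves of population trees. To our knowledge, neither minimax optimality of an interpolating axis-aligned forest nor a matching requirement on the dimension has been established before.

## 2 Forests of fully grown trees

We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in[0,1]^d$ and
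$$Y_i=f(X_i)+\varepsilon_i .$$
The following assumptions hold throughout.

**Assumption 1 (On the design).** The $X_i$ have a common density with values in $[\kappa^{-1},\kappa]$, for a constant $\kappa\ge1$.

**Assumption 2 (On $f$).** For a fixed $\beta\in(0,1]$, $f$ belongs to the class $\mathcal H$ of functions with $|f|\le1$ and $|f(x)-f(y)|\le\max_{j\le s}|x_j-y_j|^\beta$.

**Assumption 3 (On the errors).** The $\varepsilon_i$ are i.i.d., independent of the design, with mean zero and variance $\sigma^2>0$.

Coordinates $s+1,\dots,d$ are the noise features. Their identity is known, as it is when a user appends independent uniform features to the data. With Gaussian errors, the minimax risk over $\mathcal H$ has order $n^{-\alpha}$ (Stone, 1982).

We write $\ell=\log n$. Positive constants $c,C,n_0$ depend only on $s,\beta,\kappa,\sigma$, and on the parameter $\delta$ of Theorem 2 where it appears. They never depend on $q$ or on the forest. All statements are for $n\ge n_0$, and we do not optimize constants. A box $L=\prod_jL_j$ has volume $|L|$ and side lengths $|L_j|$.

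### 2.1 Fully grown trees

A *tree* is obtained from $[0,1]^d$ by finitely many cuts. Each cut divides a current box into two boxes of positive volume along a hyperplane $\{x_j=c\}$. A tree is *fully grown* on $\mathcal S\subset\{1,\dots,n\}$ if each leaf contains exactly one of the points $X_i$, $i\in\mathcal S$. It predicts the response of that point throughout the leaf.

### 2.2 Honest forests and their risk

**Definition 1.** An *honest forest* consists of a random element $\Theta$ independent of the data, a nonempty index set $\mathcal S(\Theta)$, and a tree that is fully grown on $\mathcal S(\Theta)$ and depends measurably on $(X_1,\dots,X_n,\Theta)$. The forest is *interpolating* if $\mathcal S(\Theta)=\{1,\dots,n\}$.

This class includes fully grown median forests and totally randomized trees (Geurts et al., 2006). As in Tan et al. (2022), our lower bounds let the rule depend on $f$. They thus also cover rules that use a separate labeled sample.

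Let $I(x,\Theta)$ be the index of the point whose response is predicted at $x$. The forest estimator is
$$\hat f(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\mathbb P_\Theta\{I(x,\Theta)=i\}.$$
Let $U$ be an independent uniform test point, and put $U^*=X_{I(U,\Theta)}$. The risk is
$$\mathrm{MSE}(\hat f;f)=\mathbb E\{\hat f(U)-f(U)\}^2=\mathbb E\Big\{\sum_iW_i(U)f(X_i)-f(U)\Big\}^2+\sigma^2V, \tag{1}$$
where, for an independent copy $\Theta'$ of $\Theta$,
$$V=\mathbb E\sum_iW_i(U)^2=\mathbb P\{I(U,\Theta)=I(U,\Theta')\}. \tag{2}$$
Drawing $U$ from the design density changes the risk by a factor of at most $\kappa$. Averaging only $B$ independent trees increases it by an amount between $0$ and $(1+\sigma^2)/B$. Our lower bounds therefore hold for every $B$, and our upper bounds hold for $B\ge n^\alpha$.

The quantity of interest is
$$R^*(n,q)=\inf_{\hat f}\ \sup_{f\in\mathcal H}\mathrm{MSE}(\hat f;f),$$
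where the infimum is over honest interpolating forests.

## 3 Advantages of noise features in a dyadic forest

A *schedule* is a sequence $j_1,j_2,\dots$ of coordinates. It defines nested dyadic partitions: level $0$ is the cube, and level $k$ halves every cell of level $k-1$ along coordinate $j_k$. Put
$$k_0=\lfloor\log_2n\rfloor,\qquad t=\lfloor k_0/(2\beta+s)\rfloor,\qquad m=k_0-st .$$

**Definition 2 (Dyadic interpolating forest).** Each tree draws a probability vector $\pi$ uniformly from the simplex on $\{1,\dots,d\}$. Its schedule first cycles $t$ times through $1,\dots,s$, and then continues with independent draws from $\pi$. A node with at least two sample points is cut as follows. Find the first level $k$ at which these points do not share a dyadic cell, and cut the node along the hyperplane that halves their common cell of level $k-1$.

The construction stops almost surely, since some coordinate is scheduled infinitely often and the sample points differ in every coordinate. Each leaf then contains exactly one point. Skipping cuts that separate nothing is the path compression of Morrison (1968). Random splitting probabilities are used by Linero (2018) for variable selection.

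Let $J_j$ count the occurrences of coordinate $j$ among the first $m$ random entries of the schedule, and let $J'$ be an independent copy of $J=(J_1,\dots,J_d)$.

**Theorem 1.** *For every $q\ge0$, the dyadic interpolating forest satisfies*
$$\sup_{f\in\mathcal H}\mathrm{MSE}(\hat f;f)\le Cn^{-\alpha}\,\mathbb E\big[2^{\sum_j\min\{J_j,J_j'\}}\big]. \tag{3}$$
*Consequently,*
$$\sup_{f\in\mathcal H}\mathrm{MSE}(\hat f;f)\le C\min\Big\{n^{-\alpha}\exp\Big(\frac{C\ell^2}{q+\ell}\Big),\ \Big(\frac{Cd}{\ell}\Big)^{d-1}\Big\}. \tag{4}$$

The proof is in Section A.2.

**Remark 1.** When $q\ge\ell^2$, the forest attains the minimax rate with no logarithmic loss. Yet each of its trees has risk at least $\sigma^2$, and it uses no pruning, shrinkage or resampling.

**Remark 2.** The random vector $\pi$ is needed only for the second bound in (4). The first also holds when coordinates are drawn uniformly; see the proof of Lemma 2.

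## 4 General results on honest forests

A general tree has no schedule, so shared splits cannot be counted. We measure instead how close $U^*$ is to $U$ in the noise coordinates. For distinct $x,y\in(0,1)$, define
$$z(x,y)=\begin{cases}\log\dfrac{y}{y-x}-1,&x<y,\\[2mm] \log\dfrac{1-y}{x-y}-1,&x>y.\end{cases}$$
This has mean zero when $x$ is uniform on $(0,1)$, for every $y$. For a box $L$ and a point $y\in L$, define the *noise depth* and the *gain* by
$$T(L)=\sum_{j>s}\log\frac1{|L_j|},\qquad G(L,y)=\sum_{j>s}g(L_j,y_j),$$
where $g(L_j,y_j)$ is the average of $z(\cdot,y_j)$ over $L_j$.

The gain is nonnegative, but it can vanish in a very deep leaf if $y$ sits at a corner. The next result shows that no tree can arrange this on more than a small part of the cube.

**Proposition 1.** *Let $d\le2\ell^2$ and $n^{1-\alpha}\le N\le n$. With probability at least $1-1/\ell$, every tree that is fully grown on $\{1,\dots,N\}$ has the following properties, where $y_L$ denotes the point in leaf $L$.*

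*(1) Every leaf has volume at most $\ell^4/N$.*

*(2) The leaves with $T(L)\ge4\sqrt\ell$ and $G(L,y_L)<T(L)/100$ have total volume at most $25/\ell$.*

The proof is in Section A.3. For independent uniform points, $\sum_{j>s}z(x_j,y_j)$ has mean zero and variance $q$. Proposition 1 shifts its mean by order $\ell$ in leaves with noise depth of order $\ell$. The forest must then place its weight on a rare set of pairs, which raises its variance.

**Theorem 2.** *(1) Fix $\delta\in(0,\alpha]$. For every $q\ge0$, there is an $f\in\mathcal H$ such that every honest forest with*
$$\mathbb P\{|\mathcal S(\Theta)|<n^{1-\alpha+\delta}\}\le1/\ell \tag{5}$$
*satisfies*
$$\mathrm{MSE}(\hat f;f)\ge c\,n^{-\alpha}\exp\Big(\frac{c\,\ell^2}{q+\ell}\Big). \tag{6}$$

*(2) If $d\le\ell$, then every honest interpolating forest satisfies $\mathrm{MSE}(\hat f;f)\ge c\{d/(2e\ell)\}^{d-1}$ for every $f\in\mathcal H$.*

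The proof is in Section A.4. Part (2) is the argument of Lin and Jeon (2006), with the dependence on $d$ made explicit.

**Remark 3.** Condition (5) holds for interpolating forests with $\delta=\alpha$, and for the bootstrap with $\delta=\alpha/2$. It cannot be relaxed to $\delta=0$. Take $q=0$, a cyclic schedule, and a uniformly random subsample of size $N=\lceil n^{1-\alpha}\rceil$. Then $W_i\le N/n$, so $V\le N/n$. Lemma 1 below gives $\mathbb P(\|U^*-U\|_\infty>2^{-r})\le\exp(-N2^{-sr}/\kappa)$ for all integers $r\ge0$, so the squared bias is $O(N^{-2\beta/s})$. The risk is thus $O(n^{-\alpha})$, as for bagged nearest neighbors (Biau et al., 2010).

**Remark 4.** Proposition 1 holds for all trees at once, including CART trees. Converting it into a risk bound uses (1), which requires honesty. We make no claim about the risk of forests that split on the same responses that they average, such as Breiman's original algorithm.

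Combining the two theorems gives necessary and sufficient conditions.

**Theorem 3.** *For every $q\ge0$,*
$$c\,n^{-\alpha}\exp\Big(\frac{c\,\ell^2}{q+\ell}\Big)\le R^*(n,q)\le Cn^{-\alpha}\exp\Big(\frac{C\ell^2}{q+\ell}\Big), \tag{7}$$
*and for $d\le\ell$,*
$$c\,(cd/\ell)^{d-1}\le R^*(n,q)\le C(Cd/\ell)^{d-1}. \tag{8}$$
*In particular, for any sequence $q=q_n$:*

*(1) $R^*(n,q)=O(n^{-a})$ for some $a>0$ if and only if $\liminf q/\log n>0$;*

*(2) $R^*(n,q)=n^{-\alpha+o(1)}$ if and only if $q/\log n\to\infty$;*

*(3) $R^*(n,q)=O(n^{-\alpha})$ if and only if $\liminf q/\log^2n>0$.*

The proof is in Section A.5.

---

# Supplementary Material

## A Proofs of Theorems 1–3 and Proposition 1

### A.1 Technical preparation

We use five lemmas, which are proved in Section B. Let $D_k(x)$ be the dyadic cell of level $k$ that contains $x$.

**Lemma 1.** *Grow a tree by the cutting rule of Definition 2, with any schedule. If $D_k(x)$ contains a sample point, then it contains the sample point in the leaf of $x$.*

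**Lemma 2.** *The quantity $\Omega=\mathbb E\,2^{\sum_j\min\{J_j,J'_j\}}$ satisfies*
$$\Omega\le\exp(\min\{m,4m^2/d\})\qquad\text{and}\qquad2^{-m}\Omega\le12\,(12d/m)^{d-1}.$$

**Lemma 3.** *For every honest forest and every measurable $F\ge0$ on $[0,1]^d\times[0,1]^d$,*
$$\{\mathbb EF(U,U^*)\}^2\le\kappa nV\iint F(x,y)^2\,dx\,dy .$$

**Lemma 4.** *Let $y\in(0,1)$.*

*(a) For $0\le\theta\le1/2$, $\int_0^1e^{\theta z(x,y)}dx\le e^{\theta^2}$.*

*(b) Let $y\in H=[b,b+a]\subset[0,1]$ with $a>0$, and put $u=(y-b)/a$. Then*
$$g(H,y)\ge\min\{u,1-u\}\log\frac1a\ge0\qquad\text{and}\qquad g(H,y)\ge\log\frac{\min\{y,1-y\}}a .$$

**Lemma 5.** *Suppose all leaves of a tree have volume at most $v<1$. Then there are at most $8d/v$ boxes, each of volume at most $2v$, such that every leaf is contained in one of them.*

### A.2 Proof of Theorem 1

The definitions give $\alpha k_0\le m\le\alpha k_0+s$. Hence $2^{-m}$ and $2^{-2\beta t}$ are both within constant factors of $n^{-\alpha}$.

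**The squared bias.** By Jensen's inequality, the first term of (1) is at most $\mathbb E\{f(U^*)-f(U)\}^2$. The cell $D_{st}(U)$ has volume $2^{-st}$ and side $2^{-t}$ in each relevant coordinate. It contains no sample point with probability at most $\exp(-2^m/\kappa)\le\kappa2^{-m}$. Otherwise it contains $U^*$, by Lemma 1. The squared bias is therefore at most
$$2^{-2\beta t}+4\kappa2^{-m}\le Cn^{-\alpha}.$$

**The variance.** Take two independent trees, with dyadic cells $D_k,D_k'$ and selected indices $I,I'$ at $U$. By (2) and exchangeability, $V=n\,\mathbb P(I=I'=1)$.

For each coordinate, count its occurrences in the first $k$ entries of each schedule and take the smaller count. Let $O_k$ be the sum of these minima. Two dyadic intervals with a common point are nested, so
$$|D_k(U)\cap D_k'(U)|=2^{O_k-2k}.$$
Moreover, $O_k$ is nondecreasing in $k$, and $\mathbb E\,2^{O_{k_0}}=2^{st}\Omega$.

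Let $K$ be the largest $k\le k_0$ with $X_1\in D_k(U)\cap D_k'(U)$. For $0\le r\le k_0$,
$$\mathbb P(K=k_0-r)\le\kappa\,4^{r-k_0}2^{st}\Omega .$$
Condition on $U$, $X_1$ and the two schedules, and suppose $K=k_0-r$ with $r\ge1$. One of the two cells of level $K+1$ misses $X_1$. By Lemma 1, the event $I=I'=1$ forces this cell to miss $X_2,\dots,X_n$ too. This has conditional probability at most
$$\exp\{-(n-1)2^{-K-1}/\kappa\}\le\exp(-2^{r-2}/\kappa).$$
Summing over $r$ and using $n\le2^{k_0+1}$,
$$V\le\kappa n\,4^{-k_0}2^{st}\Omega\Big(1+\sum_{r\ge1}4^re^{-2^{r-2}/\kappa}\Big)\le C2^{-m}\Omega .$$

Since $\Omega\ge1$, this proves (3). Finally, $c\ell\le m\le3\ell/2$, so $\min\{m,4m^2/d\}\le18\ell^2/(q+\ell)$. The two bounds of Lemma 2 now give (4). ∎

### A.3 Proof of Proposition 1

**Rims of boxes.** Put $M=6\log\ell$. For a box $Q$, define
$$w_j(Q)=\min\{\log(1/|Q_j|),M\},\qquad w(Q)=\sum_{j>s}w_j(Q).$$
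Call a coordinate $j>s$ *central* for $y\in Q$ if $y_j$ is at distance at least $|Q_j|/8$ from both ends of $Q_j$. The *rim* of $Q$ is the set of $y\in Q$ for which the central coordinates have total weight less than $w(Q)/2$.

For $y$ uniform in $Q$, the coordinates are central independently, each with probability $3/4$. Since $\sum_{j>s}w_j(Q)^2\le Mw(Q)$, Hoeffding's inequality gives
$$|\mathrm{rim}(Q)|\le|Q|\exp\{-w(Q)/(8M)\}. \tag{A.1}$$

**An event for the design.** A *grid box* is a closed box of positive volume whose endpoints are multiples of $n^{-2}$. There are at most $n^{4d}\le e^{8\ell^3}$ of them. Consider two requirements on $X_1,\dots,X_N$.

(E1) Every grid box with $|Q|\ge\ell^4/(2N)$ has at least two points in its interior.

(E2) Every grid box with $|Q|\le4\ell^{11}/N$ and $w(Q)\ge\sqrt\ell$ has fewer than $\ell^4$ points in its rim.

For a box in (E1), the number $Z$ of interior points is binomial with mean at least $\ell^4/(2\kappa)$. Thus
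$$\mathbb P(Z\le1)\le e\,\mathbb Ee^{-Z}\le e^{1-\ell^4/(4\kappa)}.$$
For a box in (E2), by (A.1), the number $Z$ of points in the rim is binomial with mean at most $4\kappa\ell^{11}e^{-\sqrt\ell/(8M)}\le1/e$. Since $\mathbb P(Z\ge r)\le(\mathbb EZ)^r$ for positive integers $r$, we get $\mathbb P(Z\ge\ell^4)\le e^{-\ell^4}$.

By a union bound, (E1) and (E2) hold together with probability at least $1-1/\ell$. Assume that they hold, and fix any fully grown tree. The rest of the proof is deterministic.

**Proof of conclusion (1).** A leaf with volume above $\ell^4/N$ has all sides at least $1/n$. Rounding it inward to the grid retains a fraction at least $(1-2/n)^d\ge1/2$ of its volume. By (E1) the leaf contains two points, a contradiction.

**Proof of conclusion (2).** Apply Lemma 5 with $v=\ell^{11}/N<1$. This gives at most $16N\ell^{-9}$ boxes. Drop those with volume below $1/(N\ell)$, and round the others outward to the grid. Their sides are at least $1/(n\ell)$, so rounding multiplies volumes by at most $(1+2\ell/n)^d\le2$. We obtain a family $\mathcal Q$ of grid boxes of volume at most $4\ell^{11}/N$. Every leaf of volume at least $1/(N\ell)$ is contained in one of them.

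Discard three kinds of leaves.

- Leaves with volume below $1/(N\ell)$. The tree has $N$ leaves, so these have total volume at most $1/\ell$.
- Leaves disjoint from $[2\ell^{-3},1-2\ell^{-3}]^d$. These have total volume at most $4d\ell^{-3}\le8/\ell$.
- Leaves whose point lies in the rim of some $Q\in\mathcal Q$ with $w(Q)\ge\sqrt\ell$. By (E2) there are at most $16N\ell^{-5}$ of them. By conclusion (1) they have total volume at most $16/\ell$.

The discarded volume is at most $25/\ell$. Let $L$ be a remaining leaf with $T=T(L)\ge4\sqrt\ell$. Write $y=y_L$ and $\tau_j=\log(1/|L_j|)$. It remains to show that $G(L,y)\ge T/100$.

*Case 1: the coordinates $j>s$ with $\tau_j>M$ contribute at least $T/2$ to $T$.* For such $j$, the interval $L_j$ is shorter than $\ell^{-6}$ and meets $[2\ell^{-3},1-2\ell^{-3}]$. Hence $\min\{y_j,1-y_j\}\ge\ell^{-3}$, and Lemma 4(b) gives
$$g(L_j,y_j)\ge\tau_j-3\log\ell\ge\tau_j/2 .$$
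The other terms of $G$ are nonnegative, so $G(L,y)\ge T/4$.

*Case 2: they contribute less than $T/2$.* Then $w(L)\ge T/2$. Choose $Q\in\mathcal Q$ containing $L$, and put
$$\Delta=\sum_{j=1}^d\log\frac{|Q_j|}{|L_j|}=\log\frac{|Q|}{|L|}\le\log(4\ell^{12})\le13\log\ell .$$
Every summand is nonnegative, so $w(Q)\ge T/2-\Delta\ge\sqrt\ell$. Since $L$ was not discarded, $y$ is outside the rim of $Q$. Its central coordinates thus have total weight at least $w(Q)/2$.

At most $16\Delta$ coordinates satisfy $|L_j|<\frac{15}{16}|Q_j|$, because each contributes at least $1/16$ to $\Delta$. Their total weight is at most $16\Delta M$. For every other central coordinate, $y_j$ is at distance at least $|Q_j|/16\ge|L_j|/16$ from both ends of $L_j$. Lemma 4(b) then gives $g(L_j,y_j)\ge\tau_j/16\ge w_j(Q)/16$. Therefore
$$G(L,y)\ge\frac1{16}\Big(\frac{w(Q)}2-16\Delta M\Big)\ge\frac T{64}-C(\log\ell)^2\ge\frac T{100},$$
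where the last step uses $T\ge4\sqrt\ell$ and $n\ge n_0$. ∎

### A.4 Proof of Theorem 2

**Proof of conclusion (1).** Put
$$\gamma=\frac\delta{400},\qquad\Lambda=\frac{\gamma^2\ell^2}{4(q+\ell)},\qquad\nu=\big\lceil(ne^{-\Lambda})^{1/(2\beta+s)}\big\rceil,\qquad p_0=2^{-s-2}.$$
Since $\Lambda\le\delta\ell/4$, we have $ne^{-\Lambda}\ge1$, and each of the three quantities
$$\nu^{-2\beta},\qquad\nu^se^\Lambda/n,\qquad n^{-\alpha+\delta/4} \tag{A.2}$$
is at least $cn^{-\alpha}e^{\alpha\Lambda}$. It suffices to bound the risk below by a constant multiple of one of them. Recall from (1) that the risk is at least $\sigma^2V$.

Take
$$f(x)=A\prod_{j\le s}\sin(\pi\nu x_j),\qquad A=\frac{\nu^{-\beta}}{\pi s}.$$
With $r=\max_{j\le s}|x_j-y_j|$, we have $|f(x)-f(y)|\le A\pi s\min\{1,\nu r\}\le r^\beta$. So $f\in\mathcal H$, and $\int f^2=4p_0A^2$. If $\mathrm{MSE}(\hat f;f)\ge p_0A^2$, we are done. Assume the opposite.

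*Step 1: leaves are often narrow in the relevant coordinates.* By the Cauchy–Schwarz inequality,
$$\mathbb E[f(U)\hat f(U)]\ge4p_0A^2-(4p_0A^2)^{1/2}(p_0A^2)^{1/2}=2p_0A^2 .$$
Let $L$ be the leaf of $U$, and let $\bar f(L)$ be the average of $f$ over $L$. Given the design, $\Theta$ and $L$, the point $U$ is uniform on $L$ and $U^*$ is fixed. By honesty,
$$\mathbb E[f(U)\hat f(U)]=\mathbb E[f(U)f(U^*)]=\mathbb E[\bar f(L)f(U^*)].$$

Put $h=1/(p_0\nu)$, and let $\mathcal N$ be the event that $|L_j|\le h$ for all $j\le s$. The average of $\sin(\pi\nu x)$ over an interval of length $a$ is at most $1/(\nu a)$ in absolute value. Hence $|\bar f(L)|\le p_0A$ outside $\mathcal N$. The last display is thus at most $A^2\{\mathbb P(\mathcal N)+p_0\}$, which gives
$$\mathbb P(\mathcal N)\ge p_0. \tag{A.3}$$

*Step 2: the gain raises the variance.* For $0\le\theta\le1/2$, define
$$F(x,y)=\mathbf 1\Big\{\max_{j\le s}|x_j-y_j|\le h\Big\}\exp\Big\{\frac\theta2\sum_{j>s}z(x_j,y_j)\Big\}.$$
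Integrating first in $x$, Lemma 4(a) gives $\iint F^2\le(2h)^se^{q\theta^2}$. On $\mathcal N$, the indicator equals one at $(U,U^*)$. Jensen's inequality, conditional on the design, $\Theta$ and $L$, gives $\mathbb EF(U,U^*)\ge\mathbb E[\mathbf 1_{\mathcal N}e^{\theta G(L,U^*)/2}]$. By Lemma 3,
$$V\ge\frac{c\,\nu^s}n\,e^{-q\theta^2}\Big\{\mathbb E\big[\mathbf 1_{\mathcal N}e^{\theta G(L,U^*)/2}\big]\Big\}^2. \tag{A.4}$$
If $q>\ell^2$, then $\Lambda\le1$, and (A.3) and (A.4) with $\theta=0$ finish the proof. From now on $q\le\ell^2$, so $d\le2\ell^2$.

*Step 3: excessive splitting of the relevant coordinates is costly.* Put $\rho=1-\alpha+\delta/2$ and $\eta=\delta/4$. Let $\mathcal E$ be the event that $\prod_{j\le s}|L_j|\le n^{-\rho}$. On $\mathcal E$, the pair $(U,U^*)$ belongs to the set
$$\Big\{(x,y):\prod_{j\le s}|x_j-y_j|\le n^{-\rho}\Big\}.$$
Since $\int_0^1|x-y|^{\eta-1}dx\le2/\eta$, Markov's inequality bounds the volume of this set by
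$$(2/\eta)^sn^{-\rho(1-\eta)}\le Cn^{-1+\alpha-\delta/4}.$$
If $\mathbb P(\mathcal E)\ge p_0/4$, then Lemma 3 applied to the indicator of this set gives $V\ge cn^{-\alpha+\delta/4}$, and we are done. Assume $\mathbb P(\mathcal E)<p_0/4$.

*Step 4: the remaining splits produce a large gain.* Given $\Theta$, the points indexed by $\mathcal S(\Theta)$ are i.i.d. Proposition 1 holds simultaneously for all trees, so it applies with $N=|\mathcal S(\Theta)|$ even if the tree uses the other design points. By (5), outside an event of probability $27/\ell\le p_0/4$, the following all hold: $N\ge n^{1-\alpha+\delta}$, $|L|\le\ell^4/N$, and $L$ is not among the leaves in Proposition 1(2).

If in addition $\mathcal E$ fails, then
$$T(L)=\log\frac1{|L|}-\sum_{j\le s}\log\frac1{|L_j|}\ge\frac{\delta\ell}2-4\log\ell\ge\frac{\delta\ell}4\ge4\sqrt\ell ,$$
and hence $G(L,U^*)\ge T(L)/100\ge\gamma\ell$. Together with (A.3), this shows that
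$$\mathbb P\big(\mathcal N\cap\{G(L,U^*)\ge\gamma\ell\}\big)\ge p_0/2 .$$
Now take $\theta=\gamma\ell/\{2(q+\ell)\}\le1/2$ in (A.4). Then
$$V\ge\frac{c\,\nu^s}n\exp(\theta\gamma\ell-q\theta^2)\ge\frac{c\,\nu^se^\Lambda}n .$$
In view of (A.2), this proves (6).

**Proof of conclusion (2).** If $W_i(U)>0$, the box spanned by $U$ and $X_i$ lies in a leaf, so it contains no other sample point. Let $Z$ count the indices $i$ whose spanned box contains no other sample point. Since $\sum_iW_i(U)=1$, the Cauchy–Schwarz inequality gives $1\le V\,\mathbb EZ$.

Put $\lambda=(n-1)/\kappa$, and let $\Pi$ be a product of $d$ independent uniform variables on $(0,1)$. Integrating over the $2^d$ orthants around $U$ gives
$$\mathbb EZ\le\kappa n\,2^d\,\mathbb Ee^{-\lambda\Pi}.$$
Let $\theta=d/\ell\le1$. For $0<r\le1$,
$$\mathbb P(\Pi\le r)=r\sum_{j=0}^{d-1}\frac{\log^j(1/r)}{j!}\le\theta^{-(d-1)}r^{1-\theta},$$
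and the final bound is trivial for $r>1$. Consequently,
$$\mathbb Ee^{-\lambda\Pi}=\int_0^\infty e^{-u}\,\mathbb P(\Pi\le u/\lambda)\,du\le\theta^{-(d-1)}\lambda^{\theta-1}.$$
Since $\lambda^\theta\le n^\theta=e^d$, we obtain $\mathbb EZ\le2\kappa^2(2e)^d(\ell/d)^{d-1}$. The conclusion follows from $\mathrm{MSE}(\hat f;f)\ge\sigma^2/\mathbb EZ$. ∎

### A.5 Proof of Theorem 3

Bounds (7) and (8) follow from Theorem 1 and from Theorem 2 with $\delta=\alpha$. By (7), conclusion (2) amounts to $\ell^2/(q+\ell)=o(\ell)$, and conclusion (3) amounts to $\ell^2/(q+\ell)=O(1)$. These are equivalent to the stated conditions on $q$.

For conclusion (1), suppose first that $q/\ell\to0$ along a subsequence. Along it, (8) gives $\log(1/R^*)\le C+d\log(C\ell/d)=o(\ell)$, so no polynomial rate holds.

Conversely, suppose that $\liminf q/\ell>0$. Grow the forest of Definition 2 using only the first $d'=\lfloor\eta\ell\rfloor$ coordinates, for a small constant $\eta>0$. Then $s\le d'\le d$ for large $n$, and the marginal density of these coordinates satisfies Assumption 1. If $\eta$ is small enough, the second bound in (4) is at most $Ce^{-(d'-1)}=O(n^{-\eta})$. ∎

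## B Proofs of the key lemmas

### B.1 Proof of Lemma 1

We show by induction on $k$ that if $D_k(x)$ contains a sample point, then some node on the path of $x$ holds exactly the sample points of $D_k(x)$. For $k=0$, this node is the root.

Suppose that $D_{k+1}(x)$ contains a sample point, and take the node for $D_k(x)$. If the two cells hold the same points, the same node serves. Otherwise the hyperplane halving $D_k(x)$ is the first to separate these points, so it is the cut made at that node. The child containing $x$ then holds exactly the points of $D_{k+1}(x)$.

The leaf of $x$ is contained in every node on its path, which proves the lemma. ∎

### B.2 Proof of Lemma 2

Let $b_r=\binom{r+d-1}{d-1}$ be the number of vectors $a\in\{0,1,\dots\}^d$ with coordinate sum $|a|=r$. Recall that $\sum_rb_rx^r=(1-x)^{-d}$ for $0\le x<1$. Integrating the multinomial probabilities over $\pi$ gives, for $|a|=m$,
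$$\mathbb P(J=a)=\frac{m!}{\prod_ja_j!}\cdot\frac{(d-1)!\prod_ja_j!}{(m+d-1)!}=\frac1{b_m}.$$
Thus $\mathbb P(J\ge a)=b_{m-|a|}/b_m$ for $|a|\le m$, where the inequality is coordinatewise. The coordinatewise minimum of $J$ and $J'$ can equal $a$ only if $J\ge a$ and $J'\ge a$. Therefore
$$\Omega\le\sum_a2^{|a|}\,\mathbb P(J\ge a)^2=\sum_{r=0}^m2^rb_r\Big(\frac{b_{m-r}}{b_m}\Big)^2. \tag{B.1}$$

For $1\le u\le m$, we have $b_{u-1}/b_u=u/(u+d-1)\le m/d$. Hence $\mathbb P(J\ge a)\le(m/d)^{|a|}$. If $d\ge2m$, then (B.1) yields
$$\Omega\le(1-2m^2/d^2)^{-d}\le e^{4m^2/d}.$$
We always have $\Omega\le2^m$, and $2^m\le e^{4m^2/d}$ when $d<2m$. This proves the first bound. The same argument covers uniformly drawn coordinates, since then $\mathbb P(J\ge a)\le\mathbb E\prod_j\binom{J_j}{a_j}\le(m/d)^{|a|}$.

For the second bound, use $b_r\le b_m$ in (B.1) and substitute $u=m-r$:
$$2^{-m}\Omega\le\frac1{b_m}\sum_{u\ge0}2^{-u}b_u^2\le\frac1{b_m}\Big(\sum_{u\ge0}2^{-u/2}b_u\Big)^2=\frac{(1-2^{-1/2})^{-2d}}{b_m}\le\frac{12^d}{b_m}.$$
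Finally, $b_m\ge(m/d)^{d-1}$. ∎

### B.3 Proof of Lemma 3

Averaging over $\Theta$ gives $\mathbb EF(U,U^*)=\mathbb E\sum_iW_i(U)F(U,X_i)$. By the Cauchy–Schwarz inequality, its square is at most $V\,\mathbb E\sum_iF(U,X_i)^2$. Each pair $(U,X_i)$ has density at most $\kappa$, which gives the claim. ∎

### B.4 Proof of Lemma 4

Let $x$ be uniform on $(0,1)$. Given $x<y$, the ratio $(y-x)/y$ is uniform on $(0,1)$. The same holds for $(x-y)/(1-y)$ given $x>y$. So $z(x,y)+1$ is standard exponential, and
$$\int_0^1e^{\theta z(x,y)}dx=\frac{e^{-\theta}}{1-\theta}\le e^{\theta^2}\qquad(0\le\theta\le1/2).$$

Now let $x$ be uniform on $H$. With probability $u$ it lies below $y$, and then $y-x$ is uniform on $(0,ua)$. Otherwise $x-y$ is uniform on $(0,(1-u)a)$. Hence
$$g(H,y)=u\log\frac y{ua}+(1-u)\log\frac{1-y}{(1-u)a},$$
where a term with zero coefficient is omitted.

Both logarithms are nonnegative, because $H\subset[0,1]$. Either $y\ge u$ or $1-y\ge1-u$, so one of them is at least $\log(1/a)$. This gives the first inequality in (b). Both are at least $\log(\min\{y,1-y\}/a)$, which gives the second. ∎

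### B.5 Proof of Lemma 5

We divide the tree into boxes and differences of two nested boxes, a device familiar from balanced box decompositions (Arya et al., 1998).

Call a node *heavy* if its volume exceeds $v$, and *light* otherwise. The root is heavy and the leaves are light. Each leaf therefore lies in a light child of a heavy node. These light children are pairwise disjoint, and it suffices to cover them.

Heavy nodes with no heavy child are disjoint, so there are fewer than $1/v$ of them. Put their children, at most $2/v$ boxes, into the cover.

The heavy nodes form a rooted subtree, so fewer than $1/v$ of them have two heavy children. Those with exactly one heavy child form maximal chains. Each chain leads to its own heavy node with zero or two heavy children, so there are at most $2/v$ chains.

Each step along a chain removes a light box, of volume at most $v$. Divide each chain into consecutive segments, ending a segment as soon as its removed volume exceeds $v$. Every segment removes at most $2v$, and all but the last segment of each chain remove more than $v$. The removed boxes are disjoint, so there are at most $3/v$ segments.

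Consider a segment leading from a box $A$ to a box $A'\subset A$. Each box removed along it is separated from $A'$ by an axis-parallel hyperplane. It therefore lies in one of the $2d$ boxes
$$A\cap\{x_j\le\inf A_j'\},\qquad A\cap\{x_j\ge\sup A'_j\},\qquad1\le j\le d .$$
Each of these has volume at most $|A\setminus A'|\le2v$. Adding them for all segments gives a cover of at most $2/v+6d/v\le8d/v$ boxes. ∎
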